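# The Price of Euclidean Geometry in Estimating $L_2^2$ Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the $L_2^2$ divergence can be estimated when the estimates must themselves be squared distances. Suppose a two-sample estimator is applied to all pairs among $N$ samples of size $n$, drawn from $\beta$-smooth densities on $\mathbb R^d$, and every $k\ge3$ of the samples must embed in Euclidean space. We show that the minimax squared error is of order
$$\frac1n+\min\left\{\left(\frac{k\log(eN/k)}{n^2}\right)^{\frac{4\beta}{4\beta+d}},\ n^{-\frac{4\beta}{2\beta+d}}\right\},$$
uniformly in $k$ and $N$. In particular, an estimator whose square root always satisfies the triangle inequality needs smoothness $d/2$, rather than $d/4$, to be $\sqrt n$-consistent. The rate is attained by adding a constant to the usual kernel statistic.

## 1 Introduction

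The divergence $D(p,q)=\int(p-q)^2$ is a squared Hilbert space distance. This is why it can be used in kernel machines, multidimensional scaling and metric search over collections of distributions. Krishnamurthy, Kandasamy, Póczos and Wasserman [12] motivate it by this geometry and study a kernel $U$-statistic with the minimax squared error $n^{-1}+n^{-8\beta/(4\beta+d)}$. They suggest its unsplit version for learning on distributions.

The estimates, however, need not be squared distances. This paper asks whether some other estimator keeps both the rate and the geometry. Write $t=k\log(eN/k)$. The case $k=3$ is the triangle inequality, with $t\asymp\log N$. The case $k=N$ is an embedding of the whole collection, with $t=N$. We prove the following.

1. A shifted kernel statistic has the required geometry with probability $1-1/N$ and attains the rate in the abstract (Theorem 1).
2. No estimator does better, even if the geometry is required only with a small constant probability (Theorem 2 and Corollary 3).
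3. The lower bound persists if we ask only that one Gaussian kernel matrix built from the estimates be positive semidefinite (Corollary 4).
4. On a finite alphabet, the known logarithmic saving in estimating total variation distance is unavailable to estimators that are metrics (Corollary 5).

The main difficulty is the lower bound. It cannot come from indistinguishable pairs of densities, since an unconstrained estimator beats it. Instead we plant, among the $N$ samples, a configuration in which every pair has a legitimate law but accurate pairwise answers are geometrically inconsistent. We then show that ordinary data contain such configurations.

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 states the results, which are proved in Section 5 and the appendix. Section 6 lists open questions.

## 2 Related Work

The unconstrained rate, with its elbow at $\beta=d/4$, goes back to Bickel and Ritov [3] and Birgé and Massart [4]. Giné and Nickl [7] attain it with a kernel $U$-statistic, and [12] treats two samples. Later minimax results cover general quadratic Fourier functionals [17] and kernel discrepancies [6]. None of these constrains the estimates for different pairs to be compatible.

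The kernel plug-in estimator, which is the biased squared MMD of Gretton et al. [8], is always a squared Euclidean distance. It is well known that its diagonal bias forces $\beta\ge d/2$ for the parametric rate. That is a fact about one estimator, whereas Theorem 2 applies to every estimator that satisfies the triangle inequality.

The closest work concerns learning on distributions. Sutherland et al. [19] observe that estimation error can make a kernel matrix indefinite. They project it onto the semidefinite cone and note that the resulting method is transductive. Sutherland et al. [18] instead embed each sample separately, through a density estimate. Adding a constant to squared dissimilarities is a classical repair due to Lingoes [14]. To our knowledge, no earlier lower bound shows that such geometric requirements have a statistical cost.

We borrow several techniques. The second moment calculation and the quantity $k\log(eN/k)$ are familiar from sparse principal component detection [2, 5]. Planting a negative direction is in the spirit of Bandeira, Kunisky and Wein [1]. Lemma 9 adapts a differential inequality of Grimmett and Piza [9]. The upper bound uses the Gaussian (sine-Gordon) representation from statistical mechanics [16], and an averaging argument for smallest eigenvalues similar to that of Oliveira [15].

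## 3 The Estimator

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ be independent samples from $p$ and $q$. For a kernel $K$ and bandwidth $h$, put $K_h(x)=h^{-d}K(x/h)$. Given an offset $a\ge0$, define
$$\hat D(X,Y)=\frac1{n^2}\Big[\sum_{i\ne j}K_h(X_i-X_j)+\sum_{i\ne j}K_h(Y_i-Y_j)-2\sum_{i,j}K_h(X_i-Y_j)\Big]+2a .$$
For $a=0$ this is the unsplit statistic of [12], with $n^2$ in place of $n(n-1)$. For $a=K_h(0)/n$ the diagonal terms are restored, and it is the plug-in estimator. When $t$ is small, a much smaller offset suffices.

## 4 Theoretical Properties

Let $\mathcal F$ denote the Fourier transform. For $\beta,M>0$, let $\mathcal P$ be the set of densities on $\mathbb R^d$ with
$$\|p\|_\infty\le M,\qquad \|p\|_{2,\beta}^2:=(2\pi)^{-d}\int(1+|\zeta|^2)^\beta|\mathcal Fp(\zeta)|^2d\zeta\le M^2 .$$
An *estimator* is a symmetric, measurable, real function $T$ of two samples of size $n$. It may depend on $n,k,N$ and the class.

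**Definition.** Let $3\le k\le N$ and $0<\eta\le1$. An estimator $T$ is **$(k,N)$-Euclidean with probability $\eta$** if the following holds for all $p_1,\dots,p_N\in\mathcal P$ and independent samples $X^i$ from $p_i$. With probability at least $\eta$, every $k$-element set $I\subset[N]$ admits Euclidean vectors $(z_i)_{i\in I}$ such that
$$T(X^i,X^j)=\|z_i-z_j\|^2\qquad\text{for all distinct }i,j\in I.$$

Throughout, set
$$t=k\log\frac{eN}k,\qquad r=\min\Big\{(t/n^2)^{\frac{2\beta}{4\beta+d}},\ n^{-\frac{2\beta}{2\beta+d}}\Big\}.$$
Constants $c,C$ may change from line to line and never depend on $n,k,N$.

**Assumption 1.**

1. **Kernel.** $K$ is continuous, even and supported in $(-1,1)^d$. Also $0\le\mathcal FK\le1$ and $1-\mathcal FK(\zeta)\le C|\zeta|^{2\beta}$.
2. **Tuning.** $h=r^{1/(2\beta)}$ and $a=Ar$, for a sufficiently large constant $A=A(K,M,d)$.

Such kernels exist. Take $\mathcal FK=1-(1-\mathcal FK_0)^j$, where $j>\beta$ is an integer and $K_0$ is a product of sufficiently narrow symmetric triangular densities.

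**Theorem 1.** *Under Assumption 1, $\hat D$ is $(k,N)$-Euclidean with probability $1-1/N$, and for all $p,q\in\mathcal P$,*
$$\mathbb E\big(\hat D-D(p,q)\big)^2\le C\big(D(p,q)/n+r^2\big).$$

Our main result is that the term $r^2$ is unavoidable, for every $\beta>0$.

**Theorem 2.** *For every $\eta\in(0,1]$ there are $c>0$ and $n_0$, depending only on $\beta,d,M,\eta$, with the following property. If $n\ge n_0$ and $T$ is $(k,N)$-Euclidean with probability $\eta$, then some $p,q\in\mathcal P$ with $D(p,q)\le r$ satisfy*
$$\mathbb P\big(|T-D(p,q)|\ge cr\big)\ge10^{-3}.$$

For integer $\beta$, Theorem 2 also holds for the class $\mathcal W_1^\beta(C)$ of [12], with $C\ge1$. That class bounds the $L_1$ norms of the derivatives up to order $\beta$. We claim Theorem 1 only for the Sobolev class: when $\beta<d/2$, membership in $\mathcal W_1^\beta(C)$ does not bound $\|p\|_2$.

**Corollary 3.** *Fix $\eta\in(0,2/3]$, and let $T$ range over estimators that are $(k,N)$-Euclidean with probability $\eta$. For $n\ge n_0$, uniformly in $3\le k\le N$,*
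$$\inf_T\sup_{p,q\in\mathcal P}\mathbb E\big(T-D(p,q)\big)^2\asymp n^{-1}+r^2 .$$

There are three regimes.

- If $\beta\le d/4$, the unconstrained rate survives only when $t$, and hence $N$, stays bounded.
- If $d/4<\beta<d/2$, the parametric rate survives exactly when $t\lesssim n^{1-d/(4\beta)}$. One can embed polynomially many samples, and impose the triangle inequality on stretched-exponentially many.
- If $\beta\ge d/2$, the global rate is unaffected, although Theorem 2 still shows a cost near $p=q$.

Now let $N\to\infty$ with $n$ fixed. Any estimator whose square root is a pseudometric has worst-case squared error at least $cn^{-4\beta/(2\beta+d)}$. This includes $\|\Psi(X)-\Psi(Y)\|^2$ for every map $\Psi$ from samples to a normed space, and so every plug-in estimator built from a single density estimator.

Kernel methods need less than an embedding, but they pay the same price.

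**Corollary 4.** *Fix $b>0$. Form the matrix with unit diagonal and off-diagonal entries $e^{-T(X^i,X^j)/b}$. Theorem 2 remains true, with $n_0$ depending also on $b$, if the event in the Definition is replaced by the event that all $k\times k$ principal submatrices of this matrix are positive semidefinite.*

For example, let $\beta\le d/4$ and let $N\to\infty$ with $n$, however slowly. For any estimator with the unconstrained minimax rate, the worst-case probability of producing a valid kernel matrix tends to zero.

The argument is not specific to $L_2$. Total variation distance on $2m$ symbols can be estimated to any fixed accuracy from $O(m/\log m)$ observations [20, 10]. A metric cannot do this.

**Corollary 5.** *Let $m$ be sufficiently large, and let $T$ be a pseudometric on samples of size $n$ from an alphabet of $2m$ symbols. If $\mathbb P(|T-\mathrm{TV}(p,q)|\ge10^{-5})<10^{-3}$ for all $p,q$, then $n\ge cm$.*

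## 5 Proofs

With $m=r^{-d/(2\beta)}$, the two cases in the definition of $r$ give
$$m\ge n^{d/(2\beta+d)},\qquad r=\frac{\sqrt{m\min(m,t)}}{n}\le1. \tag{1}$$
We also use $\max\{k,\log(eN)\}\le t\le N$ and $\binom Nk\le e^t$.

### 5.1 Proof of Theorem 1

Here $m=h^{-d}$. Put $\kappa=K_h(0)=K(0)m$. Since $K$ is continuous and $\mathcal FK\ge0$, the function $\mathcal FK$ is integrable. Let $\phi(x)\in L_2(\mathbb R^d)$ be the translate by $x$ of the function with Fourier transform $\sqrt{\mathcal FK(h\zeta)}$. By Plancherel's theorem, for $v\in L_2$ and $p\in\mathcal P$,
$$\langle\phi(x),\phi(y)\rangle=K_h(x-y),\qquad \int\langle v,\phi(x)\rangle^2p(x)\,dx\le M\|v\|^2. \tag{2}$$
Let $\hat\mu_i$ be the average of $\phi$ over the sample $X^i$, and let $\mu_i=\mathbb E\hat\mu_i$. Then
$$\hat D(X^i,X^j)=\|\hat\mu_i-\hat\mu_j\|^2-2\kappa/n+2a. \tag{3}$$
The next two lemmas are proved in the appendix.

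**Lemma 6.** *We have $\mathbb E(\hat D-D)^2\le C(D/n+m/n^2+h^{4\beta}+a^2)$. Moreover, $\Lambda_i=\|\hat\mu_i-\mu_i\|^2-\kappa/n$ satisfies $\mathbb E\Lambda_i^2\le Cm/n^2$.*

**Lemma 7.** *There is $c_1=c_1(K,M,d)\in(0,1]$ with the following property. Let $\Pi$ be a fixed orthogonal projection of rank at most $k$, let $\sum v_i^2=1$, and let $0<\lambda\le c_1\min(n,n^2/m)$. Then*
$$\mathbb E\exp\Big\{-\frac\lambda2\Big(\big\|\Pi^\perp\textstyle\sum_iv_i\hat\mu_i\big\|^2-\dfrac\kappa n\Big)\Big\}\le2\exp\Big\{C\dfrac{\lambda^2m}{n^2}+C\dfrac{\lambda k}n\Big\}.$$

The risk bound follows from Lemma 6 and (1).

For the geometry, let $G_I$ be the Gram matrix of $(\hat\mu_i)_{i\in I}$. If $G_I-(\kappa/n-a)\mathrm{Id}$ is positive semidefinite, it is the Gram matrix of some vectors $z_i$. By (3), these vectors give the required embedding. When $t\ge m$ and $A\ge K(0)$, we have $a\ge\kappa/n$ and nothing remains to prove. So assume $t<m$.

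Let $\Pi_I$ project onto the span of $(\mu_i)_{i\in I}$. Let $B_I$ be the Gram matrix of $(\Pi_I^\perp\hat\mu_i)_{i\in I}$ minus $(\kappa/n)\mathrm{Id}$. Since $G_I-(\kappa/n)\mathrm{Id}\succeq B_I$, it suffices to show $B_I\succeq-Cr\,\mathrm{Id}$ for all $I$.

We use two events, each of probability at least $1-1/(2N)$. First, Markov's inequality gives $\sum_{i\le N}\Lambda_i^2\le CN^2m/n^2$. On this event, for all $I$,
$$\operatorname{tr}B_I\le\sum_{i\in I}\Lambda_i\le CN\sqrt{km}/n\le CNr. \tag{4}$$
Second, take $\lambda=c_1n\sqrt{t/m}=c_1t/r$, which is admissible in Lemma 7 by (1). Let $dv$ be the uniform probability measure on the unit sphere of $\mathbb R^I$. Lemma 7, Markov's inequality and a union bound give, for all $I$,
$$\int e^{-\lambda v^\top B_Iv/2}\,dv\le4N\binom Nke^{Ct}\le e^{C't}. \tag{5}$$

Suppose $B_Iu=-xu$ with $\|u\|=1$ and $x>0$. Consider the cap $\|v-u\|\le\epsilon$, where $\epsilon^2=k/(4N)$. The sphere is covered by $(3/\epsilon)^k$ such caps, so the cap has measure at least $e^{-2t}$. By rotational symmetry about $u$, the average of $v^\top B_Iv$ over the cap is
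$$-(1-s)x+\frac{s}{k-1}(\operatorname{tr}B_I+x)$$
for some $0\le s\le\epsilon^2$. By (4), this is at most $-x/2+Cr$. Restricting (5) to the cap and applying Jensen's inequality gives $\frac\lambda2(x/2-Cr)\le(C'+2)t$. Hence $x\le C''r$. ∎

### 5.2 A Lower Bound on the Hypercube

We first isolate the part of Theorem 2 that does not involve densities.

Let $\nu=\nu_0\otimes\dots\otimes\nu_m$ be a product probability measure. For $1\le j\le m$, let $y_j$ be a function of coordinate $j$ with
$$|y_j|\le1,\qquad\int y_j\,d\nu=0,\qquad\int y_j^2\,d\nu=\rho^2 .$$
For $\omega\in[-1,1]^m$, let $R_\omega$ have density $\prod_j(1+\omega_jy_j)$ with respect to $\nu$.

Let $S(z,z')\in[0,1]$ be symmetric and measurable. For a tuple $(z^i)$, let $\mathbf S$ be the matrix with unit diagonal and off-diagonal entries $S(z^i,z^{i'})$. Call the tuple *good* if all principal submatrices of $\mathbf S$ of order at most $k$ are positive semidefinite. For $u\in[0,2]$, put
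$$f(u)=\iint S(z,z')\prod_j\big(1+(1-u)y_j(z)y_j(z')\big)\,d\nu(z)\,d\nu(z').$$
This is the mean of $S$ under $R_\omega\otimes R_{\omega'}$, when $\omega$ is uniform on $\{\pm1\}^m$ and $\omega'$ flips each sign independently with probability $u/2$. Set $u_0=10^{-5}$.

**Proposition 8.** *For each $\eta\in(0,1]$ there is $c_\eta>0$ such that, if $\rho^2\le c_\eta$ and $m\rho^4\le c_\eta t$, the following cannot both hold.*

*(a) $f\ge0.99$ on $[0,2u_0]$ and $f\le0.01$ on $[1/2,2]$.*

*(b) For all $\omega^1,\dots,\omega^N\in\{\pm1\}^m$, a draw from $\bigotimes_iR_{\omega^i}$ is good with probability at least $\eta$.*

Let $H$ be the least number of entries that must be deleted from a tuple to make it good. The next lemma, proved in the appendix, turns a bound on the probability of being good into a moment bound.

**Lemma 9.** *There is $A_0=A_0(\eta)\ge1$ with the following property. If $N$ i.i.d. observations are good with probability at least $\eta$, then $N'\le N/A_0$ such observations satisfy $\mathbb EH^2\le10^{-5}$.*

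*Proof of Proposition 8.* Assume (a) and (b). If $N<3A_0$, then $t<3A_0$, and Cauchy–Schwarz gives
$$f(0)-f(1)\le\sqrt{(1+\rho^4)^m-1}\le\sqrt{e^{3A_0c_\eta}-1}.$$
This contradicts (a) for small $c_\eta$. So let $N\ge3A_0$.

**Parameters.** Put $B=4\log(1/u_0)+3$, and take $c_\eta\le1/(2B^2)$. Let $\ell^*$ be the largest odd integer not exceeding $\frac13\min(k,N/A_0)$. Define
$$(\ell,\delta)=\begin{cases}(\ell^*,\,B/\sqrt{\ell^*})&\text{if }\ell^*\ge4B^2,\\(1,\,1)&\text{otherwise,}\end{cases}\qquad J=\Big\lfloor\frac N{3A_0\ell}\Big\rfloor\ge1 .$$
In both cases $\delta^2\le\min(1,B^2/\ell)$ and $k/(36A_0B^2)\le\ell\le k/3$. Since $1+J\ge\max\{2,N/(A_0k)\}$, we have
$$t\le C_\eta\,\ell\log(1+J). \tag{6}$$
We use $N'=\ell+2\ell J\le N/A_0$ observations. They consist of $\ell$ *anchors* $U^1,\dots,U^\ell$ and $2\ell$ groups of size $J$.

**The reference law.** Fix $u\in(0,1]$. Draw $\xi_1,\dots,\xi_m$ independently, each equal to $0$ with probability $u$ and to a uniform sign otherwise. Call coordinate $j$ *free* if $\xi_j=0$. Put $\mathbb P_\xi=R_\xi^{\otimes N'}$. Each $R_\xi$ is a mixture of laws $R_\omega$ with $\omega\in\{\pm1\}^m$. Therefore (b) and Lemma 9 give $\mathbb E_\xi H^2\le10^{-5}$ for every $\xi$.

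**The planted law.** Let $F(x)=\sum_{E\subset[\ell]}F_E\prod_{i\in E}x_i$ be the multilinear extension of the majority function on $\{\pm1\}^\ell$. It is symmetric and bounded by $1$ on $[-1,1]^\ell$. Also $F_\emptyset=0$ and $\sum_EF_E^2=1$. The coefficient $F_{\{1\}}$ is the mean absolute value of an average of $\ell$ random signs. By Khintchine's inequality it lies in $[1/(2\sqrt\ell),1/\sqrt\ell]$.

Independently of $\xi$, draw a uniform *label* $\theta$. It consists of a sign $\sigma_i$ for each anchor, a sign $\tau_g$ for each group, and one position in each group. Write $V^g$ for the observation in the chosen position of group $g$. Define
$$b_j=\delta F\big(\sigma_1y_j(U^1),\dots,\sigma_\ell y_j(U^\ell)\big),\qquad L_\theta=\prod_{j\text{ free}}\ \prod_{g=1}^{2\ell}\big(1+\tau_gb_jy_j(V^g)\big).$$
Then $L_\theta\ge0$ and $\mathbb E_\xi L_\theta=1$. Let $\mathbb Q$ be the joint law in which the observations, given $(\xi,\theta)$, have law $L_\theta\,d\mathbb P_\xi$. The appendix proves that the planted structure is well hidden.

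**Lemma 10.** *If $c_\eta$ is small enough, the average $\bar L$ of $L_\theta$ over labels satisfies $\mathbb E_\xi\bar L^2\le3$ for every $\xi$.*

Since $H$ does not depend on the label, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q}H\le\sqrt{3\cdot10^{-5}}<0.01. \tag{7}$$

**Pairwise laws.** Put $\gamma=\delta F_{\{1\}}$ and $\gamma'=\delta^2\sum_EF_E^2\rho^{2|E|}$. Then $\gamma'\le\delta^2\rho^2\le1/(2\ell)$. On a free coordinate, multilinearity gives
$$\mathbb E_\xi b_j=0,\qquad\mathbb E_\xi[b_j\mid U^i]=\gamma\sigma_iy_j(U^i),\qquad\mathbb E_\xi b_j^2=\gamma'.$$
So, on a free coordinate, any two of the anchors and chosen observations have joint density $1+x\,y_j(z)y_j(z')$. Here $x=0$ for two anchors, $x=\gamma\sigma_i\tau_g$ for $(U^i,V^g)$, and $x=\gamma'\tau_g\tau_{g'}$ for $(V^g,V^{g'})$.

On a coordinate that is not free, averaging over the sign $\xi_j$ gives the same form with $x=1$. Given $\theta$, the coordinates are independent. Hence, for $i\ne i'$ and $g\ne g'$,
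$$\begin{aligned}\mathbb E_{\mathbb Q}[S(U^i,U^{i'})\mid\theta]&=f(u),\\ \mathbb E_{\mathbb Q}[S(U^i,V^g)\mid\theta]&=f\big(u(1-\gamma\sigma_i\tau_g)\big),\\ \mathbb E_{\mathbb Q}[S(V^g,V^{g'})\mid\theta]&=f\big(u(1-\gamma'\tau_g\tau_{g'})\big).\end{aligned}\tag{8}$$

**The case $\ell=1$.** Take $u=1$. Here $\gamma=1$ and $\gamma'\le1/2$. Condition on $\sigma_1=\tau_1=\tau_2$, an event of probability $1/4$. By (8) and (a), the nonnegative variable
$$W=\big(1-S(U^1,V^1)\big)+\big(1-S(U^1,V^2)\big)+S(V^1,V^2)$$
has conditional mean at most $0.03$. The quadratic form of $\mathbf S$ on $(U^1,V^1,V^2)$ at the vector $(1,-1,-1)$ equals $2W-1$. It is therefore negative with conditional probability at least $0.94$. Thus $\mathbb Q(H\ge1)\ge0.94/4$, contradicting (7).

**The case $\ell\ge4B^2$.** Here $B/(2\ell)\le\gamma\le1/2$. Let the vector $w$ give weight $\sigma_i/\ell$ to $U^i$, weight $-\tau_g/(2\ell)$ to $V^g$, and weight zero to the other observations. Its support has size $3\ell\le k$. After $H$ rows and columns are deleted, its quadratic form is nonnegative. Therefore
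$$w^\top\mathbf Sw\ge-2\|w\|_1\|w\|_\infty H=-4H/\ell .$$
Write $\Phi_x(u)=f(u(1-x))-f(u(1+x))$. Averaging (8) over the signs gives
$$\mathbb E_{\mathbb Q}\,w^\top\mathbf Sw=\frac3{2\ell}-\Phi_\gamma(u)+\frac{2\ell-1}{4\ell}\Phi_{\gamma'}(u).$$
Together with (7), this shows that for every $u\in(0,1]$,
$$\Phi_\gamma(u)\le\frac2\ell+\frac{2\ell-1}{4\ell}\Phi_{\gamma'}(u). \tag{9}$$

We now integrate in $u$. For $0\le x\le1/2$, a change of variables gives
$$\int_{u_0}^1\Phi_x(u)\frac{du}u=\int_{1-x}^{1+x}\big(f(u_0v)-f(v)\big)\frac{dv}v .$$
By (a), the right side lies between $x$ and $4x$. Integrating (9) therefore yields
$$\frac B{2\ell}\le\gamma\le\frac{2\log(1/u_0)}\ell+2\gamma'\le\frac{2\log(1/u_0)+1}\ell .$$
This contradicts the choice of $B$. ∎

### 5.3 Proof of Theorem 2

**The densities.** Choose a smooth, compactly supported density $p_0$ that equals a constant $a_0>0$ on $[0,1]^d$ and has $\|p_0\|_\infty,\|p_0\|_{2,\beta}\le M/2$. It is obtained by dilating a fixed such density that is constant and positive near the origin. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$ with $\int\psi=0$.

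Let $1/h=\lceil r^{-1/(2\beta)}\rceil$. Divide $[0,1]^d$ into $m=h^{-d}$ cubes with lower corners $x_j$. For $\omega\in\{\pm1\}^m$, set
$$\psi_j(x)=\varepsilon h^\beta\psi\big((x-x_j)/h\big),\qquad p_\omega=p_0+\sum_j\omega_j\psi_j .$$
The supports are disjoint, so $\|p_\omega-p_0\|_{2,s}\le C_s\varepsilon h^{\beta-s}$ for integers $s\ge0$. Hölder's inequality in the Fourier domain extends this to $s=\beta$. Thus $p_\omega\in\mathcal P$ for a small constant $\varepsilon$. For integer $\beta$, a large dilation and a small $\varepsilon$ also make all derivatives of orders $1,\dots,\beta$ small in $L_1$. This covers $\mathcal W_1^\beta(C)$.

With $\Delta=4m\|\psi_1\|_2^2\asymp\varepsilon^2r$, we have
$$D(p_\omega,p_{\omega'})=\Delta\cdot\#\{j:\omega_j\ne\omega'_j\}/m. \tag{10}$$
Take $\varepsilon$ small enough that $\Delta\le r$.

**The product structure.** Attach unit-rate Poisson arrival times to an infinite i.i.d. sequence from $p_\omega$. Let the observation $z$ be the marked process up to time $2n$. Its restrictions to the $m$ cubes and to their complement are independent. By Chebyshev's inequality, it has fewer than $n$ points with probability at most $2/n$.

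Let $P_{j,\pm}$ be the two possible laws in cube $j$. Put $\nu_j=(P_{j,+}+P_{j,-})/2$, and define $y_j$ by $dP_{j,\pm}=(1\pm y_j)\,d\nu_j$. This is the setting of Section 5.2. The squared Hellinger distance between Poisson processes is at most that between their intensities, so
$$\rho^2\le\int\big(\sqrt{dP_{j,+}}-\sqrt{dP_{j,-}}\big)^2\le2n\int\big(\sqrt{a_0+\psi_j}-\sqrt{a_0-\psi_j}\big)^2\le\frac{n\Delta}{a_0m}.$$
Rounding has only increased $m$, so (1) gives $\rho^2\le C\varepsilon^2\min(1,\sqrt{t/m})$. For small $\varepsilon$, Proposition 8 applies.

**The contradiction.** If $z$ and $z'$ both have at least $n$ points, evaluate $T$ on their first $n$ points and put $S(z,z')=\exp(-100\max(T,0)/\Delta)$. Otherwise put $S=0$. Gaussian kernels are positive semidefinite on Euclidean space, and an observation with too few points contributes only a diagonal entry $1$. Hence (b) holds.

Suppose that $\mathbb P(|T-D|\ge u_0\Delta)<10^{-3}$ for every pair $p_\omega,p_{\omega'}$. Under the prior defining $f(u)$, the variable $mD/\Delta$ is Binomial$(m,u/2)$ by (10). For $u\le2u_0$, the bound $1-e^{-x}\le x$ gives
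$$1-f(u)\le200u_0+10^{-3}+4/n .$$
For $u\ge1/2$, Chebyshev's inequality gives $\mathbb P(D<\Delta/5)\le100/m$, so
$$f(u)\le e^{-10}+10^{-3}+100/m .$$
Since $m\ge n^{d/(2\beta+d)}$, condition (a) holds for $n\ge n_0$. This contradicts Proposition 8. As $u_0\Delta\ge cr$, the theorem follows. ∎

### 5.4 Proofs of the Corollaries

**Corollary 3.** We have $D\le2M$ and $1-1/N\ge2/3$, so only the lower bound $c/n$ remains. Take $q=p_0$, and compare $p=p_0+\varepsilon\psi$ with $p=p_0+\varepsilon(1-n^{-1/2})\psi$. The two choices of $p$ have $\chi^2$ divergence $O(1/n)$, and their values of $D$ differ by order $n^{-1/2}$. Le Cam's two-point method finishes the proof. ∎

**Corollary 4.** If $e^{-T(X^i,X^j)/b}=\langle z_i,z_j\rangle$ for unit vectors, then $T'=b(1-e^{-T/b})$ equals $\frac b2\|z_i-z_j\|^2$. So Theorem 2 applies to $T'$ and supplies a pair with $D\le r$. On the event $|T-D|<cr/2$ we have $|T'-T|=O(r^2/b)$, and hence $|T'-D|<cr$ for large $n$. The conclusion for $T$ follows with $c/2$ in place of $c$. ∎

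**Corollary 5.** Let $p_\omega$ be uniform on $\{(j,\omega_j):j\in[m]\}$. Total variation distance satisfies (10) with $\Delta=1$. By ignoring extra observations we may replace $n$ with $n'=\max(n,1000)$. The Poisson construction then has $\rho^2\le2n'/m$.

Since $\sqrt T$ is a pseudometric, every three samples embed in the plane. The last step of Section 5.3 therefore gives (a) and (b), with $k=3$, $\eta=1$ and any $N$. Taking $N$ large, Proposition 8 forces $\rho^2>c_\eta$. For large $m$ this gives $n\ge c_\eta m/2$. ∎

## 6 Discussion

A two-sample estimator of $L_2^2$ divergence cannot in general keep both the rate of [12] and the geometry of its target. The cost depends on $k$ and $N$ only through $k\log(eN/k)$, and a constant shift with a retuned bandwidth is rate optimal.

It is essential that each estimate uses only its own two samples. Given all $N$ samples, one can project the matrix of unconstrained estimates, in Frobenius norm, onto the closed convex cone of squared Euclidean distance matrices. The cone contains the truth, so the average squared error does not increase. Transductive repairs of the kind used in [19] can thus be polynomially more accurate than any pairwise rule with the same geometry.

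Two questions remain. One is the rate for online embeddings, where a new sample may be compared with earlier ones but earlier positions cannot be revised. The other is when this loss in the distances causes a loss in prediction risk for a method that uses them.

## Appendix

We write $\|W\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{|W|^2/s^2}\le2\}$. Independent centered real variables satisfy [21, Proposition 2.6.1]
$$\Big\|\sum W_i\Big\|_{\psi_2}^2\le C\sum\|W_i\|_{\psi_2}^2. \tag{11}$$

## A Proof of Lemma 6

Index the two samples by $1,2$, and put $e_i=\hat\mu_i-\mu_i$. By (3),
$$\hat D=\|\mu_1-\mu_2\|^2+2\langle\mu_1-\mu_2,e_1-e_2\rangle-2\langle e_1,e_2\rangle+\Lambda_1+\Lambda_2+2a .$$
The first term satisfies
$$0\le D-\|\mu_1-\mu_2\|^2=(2\pi)^{-d}\int\big(1-\mathcal FK(h\zeta)\big)|\mathcal F(p-q)|^2\,d\zeta\le Ch^{2\beta}.$$
By (2), $\mathbb E\langle v,e_i\rangle^2\le M\|v\|^2/n$ for fixed $v$. Also $\mathbb E\|e_i\|^2\le\kappa/n$. The second and third terms therefore have second moments at most $8MD/n$ and $4M\kappa/n^2$.

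For one sample, write $\bar\phi_l=\phi(X_l)-\mu$. Then
$$\Lambda=\frac1{n^2}\sum_{l\ne l'}\langle\bar\phi_l,\bar\phi_{l'}\rangle+\frac1{n^2}\sum_l\big(\|\mu\|^2-2\langle\mu,\phi(X_l)\rangle\big).$$
Distinct unordered pairs in the first sum are uncorrelated. By (2), the first part has second moment at most $2M\kappa/n^2$. Since $\|\mu\|^2\le\|p\|_2^2\le M$, the second part has root mean square at most $3M/n$. Both claims follow. ∎

## B Proof of Lemma 7

Discard the indices with $v_i=0$. Put $\alpha_i=\sqrt\lambda\,v_i/n$ and $s_i=\alpha_i^2\kappa$. For small $c_1$ we have $s_i\le1$.

**Gaussian representation.** Apply an isonormal Gaussian process on $L_2$ to $\phi(x)$ and to $\Pi^\perp\phi(x)$. Call jointly measurable versions of the resulting fields $g(x)$ and $g^\perp(x)$. The field $g$ has covariance $K_h(x-y)$, and $g-g^\perp$ is independent of $g^\perp$.

Write $\varphi_i(g)=\int e^{\mathrm i\alpha_ig(x)}p_i(x)\,dx$. The Gaussian characteristic function and Fubini's theorem give
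$$\mathbb E\exp\Big\{-\frac\lambda2\big\|\Pi^\perp\textstyle\sum_iv_i\hat\mu_i\big\|^2\Big\}=\mathbb E\prod_i\varphi_i(g^\perp)^n .$$
Now $\sum_ins_i=\lambda\kappa/n$, and $x\le e^{x-1}$. So the expectation in the lemma is at most
$$\mathbb E\exp\Big\{\frac n2\sum_i\big(e^{s_i}|\varphi_i(g^\perp)|^2-1\big)\Big\}. \tag{12}$$

**Removing the projection.** We have
$$\mathbb E\big[|\varphi_i(g)|^2\mid g^\perp\big]=\iint\cos\big(\alpha_i(g^\perp(x)-g^\perp(y))\big)\,e^{-\alpha_i^2\|\Pi(\phi(x)-\phi(y))\|^2/2}p_i(x)p_i(y)\,dx\,dy .$$
By (2), $\int\|\Pi\phi\|^2p_i\le Mk$. The right side is therefore at least $|\varphi_i(g^\perp)|^2-\alpha_i^2Mk$.

Put $W_i=e^{s_i/2}\varphi_i(g)-1$ and $\tau_i=n/v_i^2$. Apply conditional Jensen, and then convexity with the weights $v_i^2$. This bounds (12) by
$$e^{C\lambda k/n}\max_i\ \mathbb E\exp\big\{\tau_i\operatorname{Re}W_i+\tau_i|W_i|^2/2\big\}. \tag{13}$$

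**Finite-range dependence.** Fix $i$ and drop it from the notation. Note that $\tau s=\lambda\kappa/n$. Tile $\mathbb R^d$ by cubes $Q$ of side $h$, and write
$$W=\sum_QW_Q,\qquad W_Q=\int_Q\big(e^{s/2+\mathrm i\alpha g(x)}-1\big)p(x)\,dx,\qquad\pi_Q=\int_Qp .$$
Each $W_Q$ is centered, and the series converges uniformly. Also $\pi_Q\le M/m$ and $\sum\pi_Q^2\le M/m$. The cubes split into $2^d$ parity classes. Within a class the $W_Q$ are independent, by the support condition on $K$.

We have $e^{s/2}-1\le s$ and $\operatorname{Var}(e^{s/2}\cos\alpha g(x))=\cosh s-1\le s^2$. Thus
$$\operatorname{Re}W_Q\le s\pi_Q,\qquad\mathbb E(\operatorname{Re}W_Q)^2\le s^2\pi_Q^2 .$$
For small $c_1$, $2^{d+1}\tau s\pi_Q\le1$. Use Hölder's inequality across the classes, and $e^x\le1+x+x^2$ for $x\le1$. This gives
$$\mathbb Ee^{2\tau\operatorname{Re}W}\le\exp\Big\{4^{d+1}\tau^2s^2\sum_Q\pi_Q^2\Big\}\le e^{C\lambda^2m/n^2}.$$

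Next, $|e^{s/2+\mathrm i\alpha g(x)}-1|\le s+|\alpha g(x)|$, so $\|W_Q\|_{\psi_2}\le C\sqrt s\,\pi_Q$. Apply (11) to the real and imaginary parts within each class, and add the classes. We get
$$\tau\|W\|_{\psi_2}^2\le C\tau s/m\le C'\lambda/n\le1$$
for small $c_1$. Hence $\mathbb Ee^{\tau|W|^2}\le2$. Cauchy–Schwarz in (13) completes the proof. ∎

## C Proof of Lemma 9

Goodness is invariant under permutations and is inherited by subtuples. So adding an observation increases $H$ by $0$ or $1$.

Under $\mathbb P_s$, take a Poisson$(s)$ number $\mathcal N$ of i.i.d. observations. For integers $j\ge0$, let $\pi_j(s)=\mathbb P_s(H\le j)$. If $s\le N/2$, then $\mathbb P_s(\mathcal N\le N)\ge1/2$, so $\pi_j(s)\ge\eta/2$.

The Harris–FKG inequality [13, Theorem 20.4] states that increasing square-integrable functions of a Poisson process have nonnegative covariance. The function $\mathcal N-(H-j)_+$ is increasing, and it equals $\mathcal N$ on the decreasing event $\{H\le j\}$. Hence
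$$\mathbb E_s[\mathcal N\,1\{H\le j\}]\le\big(s-\mathbb E_s(H-j)_+\big)\pi_j(s).$$
Differentiating the Poisson weights gives $s\pi_j'(s)=\mathbb E_s[(\mathcal N-s)1\{H\le j\}]$. Therefore
$$s\,(\log\pi_j)'(s)\le-\mathbb E_s(H-j)_+ .$$

Let $\Theta>1$ and $\epsilon=2/(\eta\log\Theta)$. Integrate from $s/\Theta$ to $s$, using that $\mathbb E_s(H-j)_+$ increases with $s$. For $s\le N/2$ we obtain
$$\mathbb E_{s/\Theta}(H-j)_+\le\frac{\log(1/\pi_j(s))}{\log\Theta}\le\epsilon\,\mathbb P_s(H>j).$$
With $j=0$ and $s=N/2$, this gives $\mathbb E_{N/(2\Theta)}H\le\epsilon$. Summing over $j\ge0$ with $s=N/(2\Theta)$ then gives $\mathbb E_{N/(2\Theta^2)}H^2\le2\epsilon^2$.

A Poisson variable with mean at least the integer $N'$ is at least $N'$ with probability at least $1/2$. So a sample of fixed size $N'\le N/(2\Theta^2)$ has $\mathbb EH^2\le4\epsilon^2$. Take $\Theta$ large and $A_0=2\Theta^2$. ∎

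## D Proof of Lemma 10

Let $\theta,\theta'$ be independent labels. Put $\chi_g=\tau_g\tau'_g$ if they choose the same position in group $g$, and $\chi_g=0$ otherwise. Define
$$\Sigma=\sum_{g=1}^{2\ell}\chi_g,\qquad\Gamma=\sum_{E\ne\emptyset}F_E^2\rho^{2|E|-2}\prod_{i\in E}\sigma_i\sigma_i' .$$
These variables are independent, and $|\Gamma|\le1$.

On a free coordinate $j$, we have $\mathbb E_\xi b_jb_j'=\delta^2\rho^2\Gamma$ and $|\rho^2\Sigma b_jb_j'|\le2B^2\rho^2\le1$. Integrate first over the groups and then over the anchors. The factor that coordinate $j$ contributes to $\mathbb E_\xi L_\theta L_{\theta'}$ is
$$\mathbb E_\xi\prod_g(1+\rho^2\chi_gb_jb_j')\le\mathbb E_\xi e^{\rho^2\Sigma b_jb_j'}\le1+\rho^4\delta^2|\Sigma\Gamma|+\rho^4\delta^4\Sigma^2 .$$
There are at most $m$ free coordinates. With $s=B^4m\rho^4/\ell$, it follows that
$$\mathbb E_\xi\bar L^2\le\mathbb E\exp\{s|\Sigma\Gamma|+s\Sigma^2/\ell\}. \tag{14}$$
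By (6), $s\le c_0\log(1+J)$, where $c_0$ can be made arbitrarily small through the choice of $c_\eta$.

The $\chi_g$ are independent and symmetric, and each is nonzero with probability $1/J$. Hence $\|\chi_g\|_{\psi_2}^2=1/\log(1+J)$. By (11), for small $c_0$,
$$\mathbb Ee^{2s\Sigma^2/\ell}\le2 .$$

For the other term, use $\cosh(x\Gamma)-1\le\Gamma^2(\cosh x-1)$ and $\cosh2s-1\le(1+J)^{2c_0}-1\le2c_0J$. These give
$$\mathbb E\big[e^{2s|\Sigma\Gamma|}\mid\Gamma\big]\le2\Big(1+\frac{\cosh(2s\Gamma)-1}J\Big)^{2\ell}\le2e^{4c_0\ell\Gamma^2}.$$
The variable $\Gamma$ is a centered function of the independent signs $\sigma_i\sigma_i'$. By the symmetry of $F$, flipping one sign changes it by at most
$$\frac2\ell\sum_{E\ne\emptyset}|E|\,\rho^{2|E|-2}F_E^2\le\frac2\ell,$$
since $\rho^2\le1/2$. The bounded differences inequality [11] gives $\mathbb Ee^{x\Gamma}\le e^{x^2/(2\ell)}$ for all real $x$. Integrating against a Gaussian $x$ of variance $\ell/2$ gives $\mathbb Ee^{\ell\Gamma^2/4}\le\sqrt2$.

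So for $c_0\le1/16$ we have $\mathbb Ee^{2s|\Sigma\Gamma|}\le2\sqrt2$. Cauchy–Schwarz in (14) yields $\mathbb E_\xi\bar L^2\le(4\sqrt2)^{1/2}<3$. ∎
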